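\documentclass[twoside,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rep}[1]{\langle #1 \rangle}

\title{The seven maximal integral tetrahedra without\\
interior integer points: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper is about integral tetrahedra that have no interior integer
point, but have one in the relative interior of every facet. Andersen,
Wagner, and Weismantel showed that there are seven of them up to
unimodular equivalence. We give a short, self-contained proof that
needs no computer. It rests on a single inequality for barycentric
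coordinates modulo one. If some edge contains an integer point besides
its endpoints, we apply the inequality along a longest edge. Otherwise,
we average it over a lattice plane next to a facet.
\end{abstract}


\section{Introduction}

An integral simplex in $\R^3$ is the convex hull of four affinely
independent points of $\Z^3$. Simplices whose interior avoids $\Z^3$
give cutting planes for mixed integer programs, and larger simplices
give stronger cuts. This motivates the following notion.

\begin{definition}
A full-dimensional convex set in $\R^3$ is lattice-free if none of its
interior points is integer. It is maximal lattice-free if, in addition,
no other lattice-free convex set contains it.
\end{definition}

A lattice-free integral simplex is maximal exactly when every facet has
an integer point in its relative interior (Lov\'asz \cite{lovasz}).
Indeed, a facet without such a point can be pushed slightly outwards,
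whereas adding a point beyond a facet moves the relative interior of
that facet into the interior of the convex hull.

Treutlein \cite{treutlein} proved a finiteness theorem that covers the
integral maximal lattice-free simplices in $\R^3$, and he listed six of
them. Andersen, Wagner, and Weismantel \cite{anwawe} proved that there
are seven. They bound the six entries of a Hermite normal form through
a long case distinction, enumerate the simplices within these bounds,
and test them for equivalence. Averkov, Wagner, and Weismantel
\cite[Sections 4--8]{avwawe} extended the list to all twelve integral
maximal lattice-free polytopes in $\R^3$. Averkov, Kr\"umpelmann, and
Weltge \cite{avkrwe} obtained the same twelve under a weaker maximality
assumption. They treat lattice width two through a classification of
half-integral polygons, and larger widths by a computer search.

Here we derive the seven simplices directly. We use no earlier
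classification and no bound on volume or lattice width, and every
computation is written out.

Several ingredients are borrowed. The description of a simplex by a
finite group of barycentric coordinates is standard (see Batyrev and
Hofscheier \cite[Theorem 2.3]{baho}). This group, its facet subgroups,
and sums of fractional parts are familiar tools for simplices whose
only integer points are the vertices (see e.g.\
\cite{dokanisa,igsa,most}). Projecting along a long lattice segment and
bounding the lengths of the fibers is the method of
\cite[Lemma 3.8]{avwawe}. The division into the cases $a \geq 2$ and
$a = 1$ follows \cite{anwawe}, where $a$ is the length of the edge that
comes first in the normal form. Our simplification has three sources.
We take $a$ to be the length of a \emph{longest} edge. For $a \geq 2$,
we show that the two facets at this edge generate the whole group, with
one exception. For $a = 1$, a single averaging step determines the
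order of the group.

Section \ref{3d} sets up the notation, outlines the case distinction,
and states the theorem. The two cases are carried out in Sections
\ref{long} and \ref{short}.


\section{Simplices in dimension three and their groups} \label{3d}

\begin{definition}
A unimodular transformation is an affine bijection of $\R^3$ that maps
$\Z^3$ onto itself. Two simplices are equivalent if such a
transformation maps one onto the other.
\end{definition}

Let $S = \conv(v^1,v^2,v^3,v^4) \subseteq \R^3$ be an integral simplex.
We write $\lambda(x) \in \R^4$ for the barycentric coordinates of $x$,
so that $x = \sum_i \lambda_i(x) v^i$ and $\sum_i \lambda_i(x) = 1$.
The facet on which $\lambda_i$ vanishes is $F_i$. The \emph{length} of
an edge is the number of its integer points minus one. Put
\[
  G := \{ \lambda(x) \bmod \Z^4 : x \in \Z^3 \} \subseteq (\R/\Z)^4,
  \qquad
  H_i := \{ g \in G : g_i = 0 \}.
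\]
Unimodular transformations do not change $G$, so we may assume that
$v^4 = 0$. Then $x \mapsto \lambda(x) \bmod \Z^4$ is a homomorphism
with rational values on $\Z^3$. Hence $G$ is a finite group, and the
coordinates of each of its elements add up to zero. We write elements
of $G$ as real vectors, to be read modulo $\Z^4$. For $t \in \R/\Z$,
let $\rep{t}$ be the representative of $t$ in $(0,1]$. Note that
$\rep{0} = 1$.

\begin{observation} \label{group} \quad
\begin{enumerate}[(a)]
  \item A point $x \in \R^3$ is integer if and only if $\lambda(x)$
    represents an element of $G$. Integral simplices with the same
    group $G$ are equivalent.
  \item For $i \neq j$, the order of $H_i \cap H_j$ is the length of
    the edge $F_i \cap F_j$.
  \item If $S$ is lattice-free, then every $g \in G$ satisfies
    \begin{equation} \label{main}
      \rep{g_1} + \rep{g_2} + \rep{g_3} + \rep{g_4} \geq 2.
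    \end{equation}
\end{enumerate}
\end{observation}

\begin{proof}
(a): If $\lambda(x) - \lambda(x') \in \Z^4$ for some $x' \in \Z^3$,
then $x - x'$ is an integer combination of the vertices, so
$x \in \Z^3$. The converse is the definition of $G$. If two simplices
have the same group, the affine map that matches their vertices
preserves barycentric coordinates and therefore maps $\Z^3$ onto
$\Z^3$.

(b): By (a), the elements of $H_1 \cap H_2$ are the vectors
$(0,0,t,1-t)$ with $0 \leq t < 1$ and $t v^3 + (1-t) v^4 \in \Z^3$. The
other edges are symmetric.

(c): The sum is a positive integer. If it were $1$, then by (a) its
four terms would be the barycentric coordinates of an interior integer
point.
\end{proof}

All simplices in the final list can be written in the form
\[
  \Delta(k,b,c,d,f) :=
  \conv\big( (0,0,0),\ (k,0,0),\ (b,c,0),\ (d,0,f) \big)
\]
with integer parameters and $k,c,f > 0$. This simplex projects along
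the first axis onto the triangle with vertices $(0,0)$, $(c,0)$,
$(0,f)$. The interior integer points of the triangle form the set
\[
  P := \Big\{ (y,z) \in \Z^2 : y,z \geq 1,\
    \frac{y}{c} + \frac{z}{f} < 1 \Big\}.
\]
The fiber over a point $(y,z)$ of the triangle is the interval with
endpoints
\[
  L(y,z) := \frac{by}{c} + \frac{dz}{f}, \qquad
  U(y,z) := L(y,z) + k \Big( 1 - \frac{y}{c} - \frac{z}{f} \Big).
\]
The graphs of $L$ and $U$ are two of the facets, which we call the
lower and the upper facet. The following is immediate.

\begin{observation} \label{fiber}
The simplex $\Delta(k,b,c,d,f)$ is lattice-free if and only if at no
point of $P$ does an integer lie strictly between $L$ and $U$. Its
lower (upper) facet has an integer point in its relative interior if
and only if $L$ (respectively $U$) is an integer at some point of $P$.
\end{observation}

From now on, $S$ is an integral maximal lattice-free simplex. For each
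$i$ we choose an integer point in the relative interior of $F_i$ and
denote its barycentric coordinates by $p^i$. Thus $p^i \in H_i$, and
$p^i$ has three positive coordinates with sum $1$. Let $a$ be the
largest length of an edge of $S$. By Observation \ref{group}(b),
\begin{equation} \label{order}
  \text{an element of $G$ with two zero coordinates has order at
  most $a$.}
\end{equation}
We number the vertices so that the edge
$F_1 \cap F_2 = \conv(v^3,v^4)$ has length $a$. The cases and their
outcomes are as follows.

\begin{itemize}
  \item $a \geq 2$ (Section \ref{long})
  \begin{enumerate}[I)]
    \item $G \neq H_1 + H_2$ $\qquad \Rightarrow\ S_4$
    \item $G = H_1 + H_2$ \quad
      \big(then $S$ is equivalent to some $\Delta(a,b,c,d,f)$\big)
    \begin{enumerate}[1)]
      \item $|P| = 1$ $\qquad \Rightarrow\ S_1$, $S_2$, $S_3$, $S_6$,
        or $S_7$
      \item $|P| \geq 2$ $\qquad \Rightarrow$ impossible
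    \end{enumerate}
  \end{enumerate}
  \item $a = 1$ (Section \ref{short}) $\qquad \Rightarrow\ S_5$
\end{itemize}

\begin{theorem}[Andersen, Wagner, and Weismantel \cite{anwawe}]
\label{seven}
Up to unimodular transformation, there are exactly seven integral
maximal lattice-free simplices in $\R^3$, namely
\begin{alignat*}{3}
  S_1 &= \Delta(6,0,2,0,3), \qquad &
  S_2 &= \Delta(4,0,2,0,4), \qquad &
  S_3 &= \Delta(3,0,3,0,3), \\
  S_4 &= \Delta(1,2,4,3,4), &
  S_5 &= \Delta(1,2,5,3,5), & & \\
  S_6 &= \Delta(3,1,3,2,3), &
  S_7 &= \Delta(4,1,2,2,4). & &
\end{alignat*}
\end{theorem}

These are the simplices of \cite{anwawe}, with the coordinates of $S_1$
and $S_2$ permuted.

\begin{proof}
Sections \ref{long} and \ref{short} show that the list is complete.
Here we check, using Observation \ref{fiber}, that its members are
maximal lattice-free and pairwise inequivalent.

For $S_1,S_2,S_3,S_6,S_7$ we have $P = \{(1,1)\}$, and the fiber over
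this point is $[0,1]$ or $[1,2]$. The fibers over $P$ for the other two
are
\begin{align*}
  S_4: &\quad \tfrac14 [5,7],\ \tfrac14 [7,8],\ \tfrac14 [8,9], \\
  S_5: &\quad \tfrac15 [5,8],\ \tfrac15 [7,9],\ \tfrac15 [8,10],\
    \tfrac15 [9,10],\ \tfrac15 [10,11],\ \tfrac15 [11,12].
\end{align*}
For each simplex, no fiber has an integer in its interior, while some
lower endpoint and some upper endpoint are integers. The two remaining
facets have $(1,1,0)$ and $(1,0,1)$, respectively, in their relative
interiors. So all seven simplices are maximal lattice-free.

Their normalized volumes $kcf$ are $36, 32, 27, 16, 25, 27, 32$.
Moreover, $S_6$ and $S_7$ have an edge of length one, and $S_2$ and
$S_3$ do not. Hence no two are equivalent.
\end{proof}


\section{Details on the case $\boldsymbol{a \geq 2}$} \label{long}

The group $H_1 \cap H_2$ has order $a$, so it is generated by
$\eta := (0,0,\frac1a,-\frac1a)$. The first coordinates of the elements
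of $H_2$ form a finite subgroup of $\R/\Z$. Let $c$ be its order.
Likewise, let $f$ be the order of the group of second coordinates of
$H_1$. The elements $p^2$ and $p^1$ show that $c,f \geq 2$.
Interchanging $v^1$ and $v^2$ if necessary, we assume $c \leq f$.
Choose
\[
  u = \big( \tfrac1c, 0, \ast, \ast \big) \in H_2, \qquad
  w = \big( 0, \tfrac1f, \ast, \ast \big) \in H_1.
\]
Then $H_2$ is generated by $u$ and $\eta$ and has order $ac$, while
$H_1$ is generated by $w$ and $\eta$ and has order $af$.

\begin{observation} \label{edge} \quad
\begin{enumerate}[(a)]
  \item Every $g \in G$ satisfies
    $\rep{g_1} + \rep{g_2} \geq 1 - \frac1a$. If equality holds, then
    $g$ differs from $(g_1,g_2,\frac1a,0)$ by a multiple of $\eta$.
  \item If $a = 2$ and one coordinate of $p^i$ is $\frac12$, then its
    other two positive coordinates are $\frac14$.
\end{enumerate}
\end{observation}

\begin{proof}
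(a): Add a multiple of $\eta$ so that $\rep{g_3} \leq \frac1a$. Since
$\rep{g_4} \leq 1$, both claims follow from \eqref{main}.

(b): The element $2p^i$ has two zero coordinates, so $4p^i = 0$ in $G$
by \eqref{order}. The two coordinates in question are therefore
positive multiples of $\frac14$ with sum $\frac12$.
\end{proof}

\subsection*{I) $\boldsymbol{G \neq H_1 + H_2}$}

Consider any nonzero coset of $H_1 + H_2$ in $G$. Subtracting multiples
of $u$ and $w$, we find an element $g$ in it with
$0 \leq g_1 < \frac1c$ and $0 \leq g_2 < \frac1f$. Both numbers are
positive, because $g$ lies in neither $H_1$ nor $H_2$. The first two
coordinates of $u + w - g$ are $\frac1c - g_1$ and $\frac1f - g_2$,
which are positive too. Adding the inequalities of Observation
\ref{edge}(a) for $g$ and for $u + w - g$ gives
\[
  1 \geq \frac1c + \frac1f \geq 2 \Big( 1 - \frac1a \Big) \geq 1.
\]
Hence $a = c = f = 2$, and equality holds for $g$. By Observation
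\ref{edge}, after adding a multiple of $\eta$ to $g$ we have
\[
  g = \big( t, \tfrac12 - t, \tfrac12, 0 \big), \qquad
  p^1 = \tfrac14 (0,2,1,1), \qquad p^2 = \tfrac14 (2,0,1,1)
\]
with $0 < t < \frac12$. Now consider the elements
\[
  2g + p^1 = \big( 2t, \tfrac12 - 2t, \tfrac14, \tfrac14 \big), \qquad
  2g + p^2 = \big( 2t - \tfrac12, 1 - 2t, \tfrac14, \tfrac14 \big)
\]
of $G$. The first violates \eqref{main} if $t < \frac14$, and the
second does so if $t > \frac14$. Thus every nonzero coset contains
$g = \frac14 (1,1,2,0)$. The groups $H_1$ and $H_2$ have order four, so
they are generated by $p^1 = p^2 + 2g$ and by $p^2$, respectively.
Therefore $G$ is generated by
\[
  \tfrac14 (2,0,1,1) \quad \text{and} \quad \tfrac14 (1,1,2,0).
\]
List the vertices of $S_4$ in the order $(1,0,0)$, $(3,0,4)$,
$(0,0,0)$, $(2,4,0)$. Then these two vectors are the barycentric
coordinates of $(1,1,0)$ and $(1,0,1)$. Together with the vertex
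$(1,0,0)$, these points form a basis of $\Z^3$. So $G$ is the group of
$S_4$, and $S$ is equivalent to $S_4$.

\subsection*{II) $\boldsymbol{G = H_1 + H_2}$}

Now $G$ is generated by $u$, $w$, and $\eta$. Hence the map
$x \mapsto (c\lambda_1(x), f\lambda_2(x))$, which is linear because
$v^4 = 0$, sends $\Z^3$ into $\Z^2$. By Observation \ref{group}(a),
applied to $u$ and $w$, there are integer points with images $(1,0)$
and $(0,1)$. The integer points in the kernel are the multiples of
$v^3/a$. So $v^3/a$ and these two points form a basis of $\Z^3$. In
this basis, $v^3 = (a,0,0)$, $v^1 = (b,c,0)$, and $v^2 = (d,0,f)$ for
some integers $b$ and $d$, that is,
\[
  S = \Delta(a,b,c,d,f).
\]
Adding integer multiples of the last two coordinates to the first, we
arrange that $0 \leq b < c$ and $0 \leq d < f$.

By Observation \ref{fiber}, the set $P$ is not empty, so it contains
$(1,1)$. If it has a second element, then it contains $(1,2)$ or
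$(2,1)$. Since $c \leq f$, it contains $(1,2)$ in either case.

\subsubsection*{1) $\boldsymbol{|P| = 1}$}

Here $\frac1c + \frac1f < 1 \leq \frac1c + \frac2f$, so $(c,f)$ is
$(2,3)$, $(2,4)$, or $(3,3)$. By Observation \ref{fiber}, $L(1,1)$ and
$U(1,1)$ are consecutive integers. This means that
\[
  \frac1a + \frac1c + \frac1f = 1 \qquad \text{and} \qquad
  \frac{b}{c} + \frac{d}{f} \in \Z.
\]
The solutions are
\[
  \begin{array}{c|l|l}
    (a,c,f) & (b,d) & S \\ \hline
    (6,2,3) & (0,0) & S_1 \\
    (4,2,4) & (0,0),\ (1,2) & S_2,\ S_7 \\
    (3,3,3) & (0,0),\ (1,2),\ (2,1) & S_3,\ S_6,\ S_6
  \end{array}
\]
where the last one becomes $S_6$ when the last two coordinates are
interchanged.

\subsubsection*{2) $\boldsymbol{|P| \geq 2}$}

From $(1,2) \in P$ and from Observation \ref{edge}(a) for $u + w$ we
obtain
\begin{equation} \label{triples}
  \frac1c + \frac2f < 1 \leq \frac1a + \frac1c + \frac1f.
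\end{equation}
As $c \leq f$, the left inequality gives $f \geq 4$. The right one then
leaves three possibilities: $a = c = 2$, or $\{a,c\} = \{2,3\}$ with
$f \leq 6$, or $\{a,c\} = \{2,4\}$ with $f = 4$. The left inequality
also excludes $(c,f) = (2,4)$. We rule out the remaining triples in
three groups.

\paragraph*{i) $\boldsymbol{a = c = 2}$.}
All first coordinates in $G$ are multiples of $\frac12$. By Observation
\ref{edge}(b), $p^2 = \frac14 (2,0,1,1)$ and $p^3 = \frac14 (2,1,0,1)$.
Their difference has two zero coordinates and order four, contrary to
\eqref{order}.

\paragraph*{ii) $\boldsymbol{(a,c,f) = (2,3,4),\ (2,3,5),\ (3,2,5)}$.}
Here $c$ is a prime that divides neither $a$ nor $f$. At some
$(y,z) \in P$ the value of $L$ is an integer. Multiplying it by $f$
shows that $c \mid byf$, and so $c \mid b$ because $0 < y < c$. The
same argument for $U = a + \frac{(b-a)y}{c} + \frac{(d-a)z}{f}$ gives
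$c \mid b - a$. Hence $c \mid a$, a contradiction.

\paragraph*{iii) $\boldsymbol{(a,c,f) = (3,2,6),\ (2,3,6),\ (2,4,4)}$.}
Here $U(1,1) - L(1,1) = 1$, so lattice-freeness forces
$\frac{b}{c} + \frac{d}{f} \in \Z$. Also $d \notin \{0,a\}$, since
otherwise $(d,0,0)$ and $(d,0,f)$ span an edge of length $f > a$. Up to
interchanging the last two coordinates, this leaves only
$\Delta(2,1,3,4,6)$ and $\Delta(2,1,4,3,4)$. Their fibers over $(1,2)$
are $[\frac53,\frac73]$ and $[\frac74,\frac94]$. So both have the
interior integer point $(2,1,2)$, a contradiction.


\section{Details on the case $\boldsymbol{a = 1}$} \label{short}

All edges now have length one, so we may renumber the vertices freely.
By \eqref{order},
\begin{equation} \label{onezero}
  \text{a nonzero element of $G$ has at most one zero coordinate.}
\end{equation}
Put $n_i := |H_i|$. For $j \neq i$, the $j$-th coordinate is injective
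on $H_i$ by \eqref{onezero}. On $H_i$ it therefore takes each multiple
of $1/n_i$ in $\R/\Z$ exactly once.

\subsection*{I) The order of $\boldsymbol{G}$}

Each $n_i$ is odd. Indeed, an element of order two in $H_i$ would have
exactly three coordinates equal to $\frac12$, and these do not add up
to an integer. Next, $p^i$ has three coordinates that are positive
multiples of $1/n_i$ with sum $1$. So $n_i \geq 3$, and in case of
equality all three are $\frac13$. Equality cannot hold for two indices
$i \neq j$, as $p^i - p^j$ would violate \eqref{onezero}. We may thus
assume that $n := n_1 \geq 5$ and $n_2 \geq 5$.

The first coordinates of the elements of $G$ form a group of order
$h := |G|/n$. The first coordinate is injective on $H_2$, so
$h \geq n_2 \geq 5$. The elements of $G$ with $g_1 = \frac1h$ form a
coset of $H_1$. (They represent the integer points of the lattice plane
next to $F_1$.) For each $j \in \{2,3,4\}$, the values of $\rep{g_j}$
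on this coset are $n$ numbers in $(0,1]$ spaced $\frac1n$ apart. Their
sum is at most $\frac1n + \frac2n + \dots + \frac{n}{n} =
\frac{n+1}{2}$. Summing \eqref{main} over the coset gives
\[
  2n \leq \frac{n}{h} + \frac{3(n+1)}{2},
  \qquad \text{that is,} \qquad
  1 \leq \frac2h + \frac3n.
\]
Since $h,n \geq 5$, we conclude that $h = n = 5$ and $|G| = 25$.

\subsection*{II) The generators of $\boldsymbol{G}$}

The subgroups $H_i$ are nonzero and meet pairwise in zero. Hence each
has order five, and any two of them generate $G$. The real vector
$5p^i$ is a permutation of $(0,3,1,1)$ or of $(0,1,2,2)$, and
\[
  3 \cdot (0,1,2,2) \equiv (0,3,1,1) \pmod 5.
\]
So every $H_i$ is generated by a permutation of $\frac15 (0,3,1,1)$.
Renumber $v^2,v^3,v^4$ so that $H_1$ is generated by this very vector.
By \eqref{onezero}, $H_2$ cannot contain $\frac15 (3,0,1,1)$, which
agrees with it in two coordinates. Thus $H_2$ is generated by
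$\frac15 (1,0,3,1)$ or by $\frac15 (1,0,1,3)$. Interchanging $v^3$ and
$v^4$ preserves the generator of $H_1$ and exchanges these two options.
We may therefore assume that $G$ is generated by
\[
  \tfrac15 (1,0,3,1) \in H_2 \quad \text{and} \quad
  \tfrac15 (0,1,2,2) \in H_1.
\]
List the vertices of $S_5$ in the order $(2,5,0)$, $(3,0,5)$,
$(1,0,0)$, $(0,0,0)$. Then these two vectors are the barycentric
coordinates of $(1,1,0)$ and $(1,0,1)$. As for $S_4$, it follows that
$G$ is the group of $S_5$, so $S$ is equivalent to $S_5$. This
completes the proof of Theorem \ref{seven}.


\end{document}
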